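\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Par}{\mathsf{Par}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Spin Glasses and the Distortion-Perception Tradeoff\\ of Random Generative Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under squared error and the Wasserstein-2 perception index, the distortion-perception (DP) function is determined by two numbers: the minimal mean squared error, and the distance between the law of the signal and the law of its posterior mean. We compute both for Gaussian denoising of signals produced by random one-layer generators with $N\to\infty$ binary latent variables and $\alpha N$ pixels. The second number is governed by a spin glass, even where the optimal denoiser asymptotically acts on each pixel separately. When each pixel is a parity of $k\ge2$ latent variables and the noise is above an explicit threshold, the DP function is expressed by the ground-state energy of a diluted spin glass. For any bounded even activation, as $\alpha\to\infty$ with noise variance above an explicit multiple of $\alpha$, it is given by the Parisi formula. For generators of growing order with a finite pixel alphabet, we obtain a single-letter formula at every noise level except the decoding threshold. Finally, we consider parities of large fixed order, with $\alpha>1$ and noise above that threshold. At small perception index, the best $o(\sqrt N)$-Lipschitz estimator is, up to an error vanishing with $k$, a blend of the denoised image and an unrelated sample from the prior. Its error can exceed the DP function by an arbitrarily large factor.
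\end{abstract}

\section{Introduction}

An image restoration method generally cannot have both the smallest possible error and outputs that are distributed like clean images \cite{BM}. Freirich, Michaeli and Meir \cite{FMM} solved this tradeoff for the mean squared error (MSE) and the Wasserstein-2 perception index. They showed that the whole distortion-perception (DP) curve is a parabola fixed by two numbers. The first is the minimal MSE, $D^*$. The second, $P^*$, is the Wasserstein distance between the signal and its posterior mean.

Much more is known about the first number than about the second. Errors of Bayes estimators have been computed in many high-dimensional models, including models with generative priors \cite{Barbier,Aubin}. For $P^*$, the paper \cite{FMM} gives a formula in the Gaussian case and a lower bound in general. Finite alphabets lead to linear programs \cite{FWM}, and recent proofs that diffusion-based estimators attain the curve treat Gaussian sources \cite{WBZ,ZMS}. These results leave open how large $P^*$ is when realism depends on high-order relations among many pixels, and what kind of estimator attains it.

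We answer these questions for Gaussian denoising under random one-layer generative priors. \emph{(i)} For parity generators, the optimal estimator with perfect perception is the ground state of a spin glass. Above an explicit noise level, its couplings may be taken independent (Theorem~\ref{thm:parity}). \emph{(ii)} For wide generators with any bounded even activation, in an explicit high-noise regime, the DP function is given by the Parisi formula for the kernel of the generator (Theorem~\ref{thm:wide}). \emph{(iii)} For generators of growing order with a finite pixel alphabet, we give a single-letter formula on both sides of the decoding threshold (Theorem~\ref{thm:order}). \emph{(iv)} For parities of large order, with more pixels than latent variables and noise above the decoding threshold, we determine the DP function of $o(\sqrt N)$-Lipschitz estimators at small perception index, up to an error vanishing with the order (Theorem~\ref{thm:lip}). All proofs are in Appendix~\ref{app:proofs}.

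The results bear on two practical questions. One is how much can be gained over posterior sampling, which has MSE $2D^*$. In Theorem~\ref{thm:wide} the gain is an explicit multiple of the latent dimension, and the second-moment bound of \cite{FMM} overestimates it by an unbounded factor. The other is whether a well-behaved network can realize the optimal map from the posterior mean to the prior, which methods such as \cite{PMRF} aim to approximate. Ohayon, Michaeli and Elad \cite{OME} proved that deterministic estimators become unstable when the \emph{joint} law of output and measurement approaches the true one. Theorem~\ref{thm:lip} constrains only the law of the output, allows arbitrary randomization, and holds at a fixed positive perception index per pixel.

Our tools have a long history. Codes were identified with spin glasses by Sourlas \cite{Sourlas}, and gauge symmetry is central to Nishimori's work \cite{Nishimori}. Sparse parity codes and perceptrons have been studied as lossy compressors \cite{CMZ,WMM,HKN}. Lemma~\ref{lem:cover} is a soft-covering lemma \cite{HV,Cuff} for correlated codewords. The single-letter quantity in Theorem~\ref{thm:order} is known from output-constrained coding and information-constrained transport \cite{SLY,BWO}; a related quantity appears for compression-based denoisers in \cite{SOW}. The comparison with a Gaussian model follows \cite{CH,DMS}. Overlap gaps as obstructions to stable algorithms come from \cite{GS,CGPR,HS}, and a related obstruction to stable sampling appears in \cite{AMS}. We use the Parisi formula as a known theorem. What is new, to our knowledge, is the reduction of the DP problem to these models and the resulting DP functions.

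\section{Problem setting and preliminaries}

\subsection{The distortion-perception function}

A signal $X\in\R^n$ is observed through $Y=X+\sigma Z$, where $Z\sim\mathcal N(0,I)$ is independent of $X$. An estimator $\hat X$ is a possibly randomized function of $Y$. The DP function is
\[
D(P)=\min\left\{\E\|X-\hat X\|^2\;:\;W_2(p_X,p_{\hat X})\le P\right\}.
\]
Let $X^*=\E[X|Y]$, $D^*=\E\|X-X^*\|^2$ and $P^*=W_2(p_X,p_{X^*})$. Every estimator has MSE $D^*+\E\|\hat X-X^*\|^2$, and by \cite[Thm.~1]{FMM},
\begin{equation}\label{eq:FMM}
D(P)=D^*+\left[(P^*-P)_+\right]^2,\qquad (P^*)^2\le D^*.
\end{equation}
Optimal estimators for $P>0$ are linear interpolations between $X^*$ and an optimal estimator for $P=0$ \cite[Thm.~3]{FMM}.

\subsection{Random generative priors}

The latent vector $s$ is uniform on $\{\pm1\}^N$. The \emph{overlap} of two latent vectors is $q=\ip{s}{s'}/N$. A \emph{neuron of order $k$} is a random function $\phi:\{\pm1\}^N\to[-B,B]$ with two properties. First, for each $s$, the value $\phi(s)$ has a law $\nu$ with mean $0$ and variance $1$. Second, for every bounded measurable $f$,
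\begin{equation}\label{eq:order}
\Cov\big(f(\phi(s)),f(\phi(s'))\big)=\sum_{j\ge k}c_j(f)\,q^j,\qquad c_j(f)\ge0 .
\end{equation}
The objects $B$, $\nu$ and $c_j$ do not depend on $N$. Each $c_j$ is a nonnegative quadratic form in $f$. The \emph{kernel} is $\xi(q)=\E[\phi(s)\phi(s')]$. We assume $k\ge2$ throughout.

There are two basic examples, in which \eqref{eq:order} is the Hermite or the Fourier expansion.
\begin{itemize}
\item A \emph{dense neuron} is $\phi(s)=\psi(\ip ws/\sqrt N)$ with $w\sim\mathcal N(0,I)$. It has order $2$ when the activation $\psi$ is bounded, even and normalized as above.
\item A \emph{parity} is $\phi(s)=\epsilon\, s_{i_1}\cdots s_{i_k}$, with independent uniform indices and a uniform sign $\epsilon$. It has order $k$ and kernel $q^k$. A normalized function of several independent parities also has order $k$, so every normalized finite law with dyadic probabilities occurs as $\nu$ at every order.
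\end{itemize}

The generator $\Phi=(\phi_1,\dots,\phi_n)$ consists of $n=\lfloor\alpha N\rfloor$ independent copies of a neuron, and the signal is $X=\Phi(s)$. The generator is drawn once and is known to the estimator. Thus $p_X$, $X^*$, $D^*$, $P^*$ and $D(P)$ are all defined \emph{given} $\Phi$. We write $A_N\simeq B_N$ when $\E|A_N-B_N|\to0$ as $N\to\infty$, the expectation being over $\Phi$.

Consider a single pixel $x\sim\nu$ sent through a channel, with output law $Q$. Let $\ell(y|x)$ be the density with respect to $Q$ of the output given $x$, and let $I$ be the mutual information in nats. Define
\[
\Xi(q)=\int\sum_{j\ge k}c_j\big(\ell(y|\cdot)\big)q^j\,dQ(y),\qquad
\Lambda(q)=\tfrac{1+q}2\log(1+q)+\tfrac{1-q}2\log(1-q).
\]
Note that $|\Xi(q)|\le|q|^k\,\Xi(1)$, $\Lambda(q)\ge q^2/2$ and $\Lambda(\pm1)=\log2$. We will use the condition
\begin{equation}\label{eq:cond}
\alpha\min\{I,\Xi(q)\}\le\Lambda(q)\qquad\text{for all }q\in[-1,1].
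\end{equation}

For the scalar Gaussian channel with noise level $\sigma$, we denote the mutual information by $I_\sigma$ and the posterior mean by $\eta(y)$. We let $J$ have the law of $\eta(y)$ under $Q$, and put $\tau=\E J^2$. The scalar minimal MSE is then $1-\tau$. We call $\sigma$ \emph{subcritical} if \eqref{eq:cond} holds for the Gaussian channel at some noise level smaller than $\sigma$. All sufficiently large $\sigma$ are subcritical. For parities, $\eta(y)=\tanh(y/\sigma^2)$ and $\Xi(q)=\tau q^k$, so $2\alpha\tau<1$ is sufficient.

\subsection{The Parisi formula}

Let $H_\xi$ be the centered Gaussian process on $\{\pm1\}^N$ with covariance $N\xi(q)$. For a polynomial $\xi(q)=\sum_{j\ge2}c_jq^j$ with $c_j\ge0$, the results of \cite{Tal,Pan14,AC} give
\begin{equation}\label{eq:parisi}
\lim_{N\to\infty}\frac1N\E\max_sH_\xi(s)=\Par(\xi)\triangleq\inf_m\left\{\Psi_m(0,0)-\frac12\int_0^1t\,\xi''(t)\,m(t)\,dt\right\}.
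\end{equation}
Here $m$ ranges over nonnegative, nondecreasing, integrable functions on $[0,1)$, and $\Psi_m$ solves
\[
\partial_t\Psi_m=-\tfrac12\xi''(t)\left(\partial_x^2\Psi_m+m(t)(\partial_x\Psi_m)^2\right),\qquad\Psi_m(1,x)=|x|.
\]
Removing the terms of degree above $M$ changes $\frac1N\E\max H_\xi$ by at most $(2\log2\sum_{j>M}c_j)^{1/2}$. Hence the limit exists for every kernel, and we define $\Par(\xi)$ in general as the limit over truncations.

\section{Main results}

\subsection{Optimal estimators are ground states}

We start with parities, where a symmetry allows an exact answer for every $\alpha$ and $k$. Let $\C=\{\Phi(s):s\in\{\pm1\}^N\}$ be the set of possible signals. Let $J_1,\dots,J_n$ be independent copies of $J$, and let $i_{a,1},\dots,i_{a,k}$ be the indices of the $a$th neuron. The expected ground-state energy per pixel of the diluted $k$-spin glass is
\[
\mathcal E_N=\frac1n\,\E\max_{s}\sum_{a=1}^nJ_a\,s_{i_{a,1}}\cdots s_{i_{a,k}} .
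\]

\begin{thm}[Parity generators]\label{thm:parity}
Let the neurons be parities of order $k\ge2$.
\begin{enumerate}
\item[(a)] For every $N$, $\Phi$ and $\sigma$, a uniformly chosen maximizer of $\ip{X^*}{c}$ over $c\in\C$ has perception index $0$ and MSE $D(0)$.
\item[(b)] If $\sigma$ is subcritical, then $D^*/n\simeq1-\tau$ and $(P^*)^2/n\simeq1+\tau-2\mathcal E_N$. Consequently, for every $p\ge0$,
\[
\frac1nD(p\sqrt n)\simeq1-\tau+\left[\left(\sqrt{1+\tau-2\mathcal E_N}-p\right)_+\right]^2 .
\]
\end{enumerate}
\end{thm}

In part (b), the minimal MSE is asymptotically that of independent pixels, and applying $\tanh(y/\sigma^2)$ to each pixel attains it. The structure of the prior is of no use for denoising. It reappears in $P^*$, at leading order, as an optimization problem with random couplings.

For even $k$, the energy $\mathcal E_N$ converges, and the free energy of the model has an exact variational expression \cite{FL,Pan13}. A recent preprint identifies that expression with the M\'ezard--Parisi formula \cite{OAI}. We do not use these facts.

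\subsection{Wide generators}

A general generator has no symmetry. The perception constraint then forces the latent vector of the output to be uniform for the particular $\Phi$ that was drawn, which is a constraint on exponentially many probabilities. Our next result shows that, for wide generators, the answer depends only on the kernel. Define
\[
\beta_0^2=\inf_{0<q\le1}\frac{\Lambda(q)}{\xi(q)}\ \ge\ \frac12 .
\]

\begin{thm}[The Parisi formula for the DP function]\label{thm:wide}
Fix a neuron of order at least $2$ with kernel $\xi$. Fix $0<\beta<\beta_0$, and let $\sigma^2=\alpha/\beta^2$. Then
\begin{align*}
\lim_{\alpha\to\infty}\limsup_{N\to\infty}\ &\E\left|\frac{D^*}N-(\alpha-\beta^2)\right|=0,\\
\lim_{\alpha\to\infty}\limsup_{N\to\infty}\ &\E\left|\frac{(P^*)^2}N-\big(\alpha+\beta^2-2\beta\,\Par(\xi)\big)\right|=0 .
\end{align*}
In the same sense, the gain over posterior sampling satisfies
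\[
\frac{2D^*-D(0)}N\ \longrightarrow\ 2\beta\big(\Par(\xi)-\beta\big).
\]
\end{thm}

\paragraph{Posterior sampling.} Since $D(0)\le2D^*$ for all $\beta<\beta_0$, we have $\Par(\xi)\ge\beta_0$, and the gain is strictly positive. For $\xi(q)=q^2$, the constant is the Sherrington--Kirkpatrick ground-state energy, $\Par(\xi)\approx1.079$ in our normalization. For polynomial kernels, the minimizer in \eqref{eq:parisi} has infinitely many steps of replica symmetry breaking \cite{ACZ}.

\paragraph{The Gelbrich bound.} The paper \cite{FMM} bounds $P^*$ from below by the Gelbrich distance $G^*$, which uses only means and covariances. For every subcritical $\sigma$ we have $G^*/\sqrt n\to1-\sqrt\tau$ in probability, whatever the kernel and $\alpha$ (Appendix~\ref{app:gelbrich}). In the setting of Theorem~\ref{thm:wide}, this bound allows a gain of order $\sqrt\alpha\,N$, whereas the true gain is of order $N$.

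\subsection{Generators of high order}

We now keep $\alpha$ fixed and let the order grow. Let $R=(\log2)/\alpha$ be the latent entropy per pixel, and define
\begin{equation}\label{eq:single}
\Gamma(R)=\max\left\{\E[Jc]\;:\;c\sim\nu,\ I(J;c)\le R\right\},
\end{equation}
where the maximum is over couplings of the scalar variables $J$ and $c$.

\begin{thm}[A single-letter formula]\label{thm:order}
Fix $\alpha$, $\sigma$ and a finitely supported $\nu$. For each $k$, take any neuron of order $k$ with pixel law $\nu$. Define
\[
d(p)=\begin{cases}1-\tau+\left[\left(\sqrt{1+\tau-2\Gamma(R)}-p\right)_+\right]^2,&I_\sigma<R,\\[2pt] 0,&I_\sigma>R.\end{cases}
\]
If $I_\sigma\ne R$, then for every $p\ge0$,
\[
\lim_{k\to\infty}\limsup_{N\to\infty}\E\left|\tfrac1nD(p\sqrt n)-d(p)\right|=0 .
\]
Moreover, if $I_\sigma<R$, then $\sigma$ is subcritical for all large $k$.
\end{thm}

We refer to $I_\sigma=R$ as the \emph{decoding threshold}. Above this noise level, the minimal MSE depends only on the pixel law. The price of perception also depends on the entropy of the source. When $R$ exceeds the entropy of $\nu$, the information constraint is inactive, and we recover the DP function of independent pixels. As $R$ decreases, there are fewer realistic signals to choose from, and $\Gamma(R)$ can only decrease. The posterior coupling is feasible in \eqref{eq:single} as long as $I_\sigma\le R$, and it gives the value $\tau$.

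\section{A geometric perspective: the overlap gap}

We return to parities. Flipping a fraction of order $(\log k)/k$ of the latent variables already produces an almost orthogonal signal. Yet there are comparatively few such flips. Suppose that the output of a stable estimator stays close to $\C$, and resample the noise one pixel at a time. The latent vector of the nearest signal then moves in small steps. Either it never gets far from its starting point, or there is a moment at which it is still close to that point while the signal has become nearly orthogonal to the initial one.

At that moment, the noise that was kept says almost nothing about the signal, because of the orthogonality. The noise that was resampled has chosen among few candidates, because of the latent proximity. Neither part can be strongly correlated with the signal. This rules out the estimator of Theorem~\ref{thm:parity}(a), together with all stable approximations to it.

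To state the result, let $D_L(P)$ be the infimum of the MSE over estimators $\hat X=F(Y,\omega)$ with $W_2(p_X,p_{\hat X})\le P$, where $F(\cdot,\omega)$ is $L$-Lipschitz for every $\omega$. The seed $\omega$ is independent of $(X,Y)$ given $\Phi$, and is otherwise arbitrary. The function $F$ may depend on $\Phi$ in any way, and there is no limit on its computational cost.

\begin{thm}[The DP function of Lipschitz estimators]\label{thm:lip}
Let the neurons be parities of order $k$. Fix $\alpha>1$ and $\sigma$ with $I_\sigma<R$. There are constants $p_0\in(0,1/25)$, $C$ and $k_0$, depending only on $\alpha$ and $\sigma$, with the following property. If $k\ge k_0$, $0<p\le p_0$ and $\sigma^{-2}\le L_N=o(\sqrt N)$, then with probability tending to one,
\[
\left|\frac1nD_{L_N}(p\sqrt n)-(1-\tau)-\left(\sqrt{1+\tau}-p\right)^2\right|\le Ck^{-1/4}\sqrt{\log k}.
\]
The value $1-\tau+(\sqrt{1+\tau}-p)^2$ is asymptotically attained by a linear interpolation between $\tanh(Y/\sigma^2)$ and an independent sample from the prior.
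\end{thm}

Comparing with Theorem~\ref{thm:parity}(b), the Lipschitz curve is the same parabola with $\mathcal E_N$ replaced by zero. As $p\to0$ it tends to $2$, which is the error of a sample drawn without looking at the measurement.

\paragraph{The factor of two fails for stable estimators.} Choose $\sigma$ so small that $1-\tau\le\varepsilon$. Then choose $1<\alpha<(\log2)/I_\sigma$ and a large $k$. Asymptotically, $D(p\sqrt n)\le2\varepsilon n$ for every $p$, while $D_{L_N}(p\sqrt n)\ge0.9\,n$ for $0<p\le p_0$. This happens although each pixel depends on only $k$ latent variables, and although a pixelwise map with Lipschitz constant $\sigma^{-2}$ asymptotically attains $D^*$.

\section{Conclusion}

For the generative priors studied here, the two numbers that determine the DP curve are of different kinds. In the subcritical regime, $D^*$ comes from a scalar estimation problem, while $P^*$ comes from a high-dimensional optimization with random couplings. We evaluated $P^*$ in three settings and showed that, for parities of large order, the gap between stable and unrestricted estimators can be arbitrarily large.

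For a fixed neuron we have no formula at noise levels that are not subcritical, where the couplings $X^*_a$ may be dependent. Activations with a linear component are also not covered. Our sources are synthetic, and Theorem~\ref{thm:lip} concerns stability, not running time. Whether natural images have a comparable overlap gap remains open.

\begin{thebibliography}{99}\small
\bibitem{Aubin} B.~Aubin, B.~Loureiro, A.~Maillard, F.~Krzakala and L.~Zdeborov\'a. The spiked matrix model with generative priors. \emph{NeurIPS}, 2019.
\bibitem{AC} A.~Auffinger and W.-K.~Chen. Parisi formula for the ground state energy in the mixed $p$-spin model. \emph{Ann. Probab.}, 2017.
\bibitem{ACZ} A.~Auffinger, W.-K.~Chen and Q.~Zeng. The SK model is full-step replica symmetry breaking at zero temperature. \emph{Comm. Pure Appl. Math.}, 2020.
\bibitem{BWO} Y.~Bai, X.~Wu and A.~\"Ozg\"ur. Information constrained optimal transport: from Talagrand, to Marton, to Cover. \emph{IEEE Trans. Inf. Theory}, 2023.
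\bibitem{Barbier} J.~Barbier, F.~Krzakala, N.~Macris, L.~Miolane and L.~Zdeborov\'a. Optimal errors and phase transitions in high-dimensional generalized linear models. \emph{PNAS}, 2019.
\bibitem{BM} Y.~Blau and T.~Michaeli. The perception-distortion tradeoff. \emph{CVPR}, 2018.
\bibitem{CH} P.~Carmona and Y.~Hu. Universality in Sherrington--Kirkpatrick's spin glass model. \emph{Ann. Inst. H. Poincar\'e Probab. Stat.}, 2006.
\bibitem{CGPR} W.-K.~Chen, D.~Gamarnik, D.~Panchenko and M.~Rahman. Suboptimality of local algorithms for a class of max-cut problems. \emph{Ann. Probab.}, 2019.
\bibitem{CMZ} S.~Ciliberti, M.~M\'ezard and R.~Zecchina. Lossy data compression with random gates. \emph{Phys. Rev. Lett.}, 2005.
\bibitem{Cuff} P.~Cuff. Distributed channel synthesis. \emph{IEEE Trans. Inf. Theory}, 2013.
\bibitem{DMS} A.~Dembo, A.~Montanari and S.~Sen. Extremal cuts of sparse random graphs. \emph{Ann. Probab.}, 2017.
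\bibitem{AMS} A.~El~Alaoui, A.~Montanari and M.~Sellke. Sampling from the Sherrington--Kirkpatrick Gibbs measure via algorithmic stochastic localization. \emph{FOCS}, 2022.
\bibitem{FL} S.~Franz and M.~Leone. Replica bounds for optimization problems and diluted spin systems. \emph{J. Stat. Phys.}, 2003.
\bibitem{FMM} D.~Freirich, T.~Michaeli and R.~Meir. A theory of the distortion-perception tradeoff in Wasserstein space. \emph{NeurIPS}, 2021. arXiv:2107.02555.
\bibitem{FWM} D.~Freirich, N.~Weinberger and R.~Meir. Characterization of the distortion-perception tradeoff for finite channels with arbitrary metrics. \emph{ISIT}, 2024.
\bibitem{GS} D.~Gamarnik and M.~Sudan. Limits of local algorithms over sparse random graphs. \emph{Ann. Probab.}, 2017.
\bibitem{GSV} D.~Guo, S.~Shamai and S.~Verd\'u. Mutual information and minimum mean-square error in Gaussian channels. \emph{IEEE Trans. Inf. Theory}, 2005.
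\bibitem{HV} T.~S.~Han and S.~Verd\'u. Approximation theory of output statistics. \emph{IEEE Trans. Inf. Theory}, 1993.
\bibitem{HKN} T.~Hosaka, Y.~Kabashima and H.~Nishimori. Statistical mechanics of lossy data compression using a nonmonotonic perceptron. \emph{Phys. Rev. E}, 2002.
\bibitem{HS} B.~Huang and M.~Sellke. Tight Lipschitz hardness for optimizing mean field spin glasses. \emph{FOCS}, 2022.
\bibitem{Marton} K.~Marton. A simple proof of the blowing-up lemma. \emph{IEEE Trans. Inf. Theory}, 1986.
\bibitem{Nishimori} H.~Nishimori. \emph{Statistical Physics of Spin Glasses and Information Processing}. Oxford University Press, 2001.
\bibitem{OME} G.~Ohayon, T.~Michaeli and M.~Elad. The perception-robustness tradeoff in deterministic image restoration. \emph{ICML}, 2024.
\bibitem{PMRF} G.~Ohayon, T.~Michaeli and M.~Elad. Posterior-mean rectified flow: towards minimum MSE photo-realistic image restoration. \emph{ICLR}, 2025.
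\bibitem{OAI} OpenAI. The M\'ezard--Parisi formula for diluted spin glasses. Preprint, github.com/openai/math, 2026.
\bibitem{Pan13} D.~Panchenko. Spin glass models from the point of view of spin distributions. \emph{Ann. Probab.}, 2013.
\bibitem{Pan14} D.~Panchenko. The Parisi formula for mixed $p$-spin models. \emph{Ann. Probab.}, 2014.
\bibitem{SLY} N.~Saldi, T.~Linder and S.~Y\"uksel. Randomized quantization and source coding with constrained output distribution. \emph{IEEE Trans. Inf. Theory}, 2015.
\bibitem{SOW} D.~Song, A.~\"Ozg\"ur and T.~Weissman. The performance of compression-based denoisers. arXiv:2512.14539, 2025.
\bibitem{Sourlas} N.~Sourlas. Spin-glass models as error-correcting codes. \emph{Nature}, 1989.
\bibitem{Tal} M.~Talagrand. The Parisi formula. \emph{Ann. of Math.}, 2006.
\bibitem{WMM} M.~J.~Wainwright, E.~Maneva and E.~Martinian. Lossy source compression using low-density generator matrix codes: analysis and algorithms. \emph{IEEE Trans. Inf. Theory}, 2010.
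\bibitem{WBZ} Y.~Wang, S.~Bi and Y.-J.~A.~Zhang. Training-free rate-distortion-perception traversal with diffusion. arXiv:2603.04005, 2026.
\bibitem{ZMS} N.~Zilberstein, M.~Mardani and S.~Segarra. Flow map denoisers: traversing the distortion-perception plane for inverse problems. arXiv:2606.19802, 2026.
\end{thebibliography}

\appendix

\section{Background}

We use the following standard facts.

\begin{enumerate}
\item[(F1)] The mutual information $I(X;X+\gamma^{-1/2}Z)$ is concave in $\gamma$. Its derivative is half the minimal MSE \cite{GSV}.

\item[(F2)] Any law $\mu$ on $\R^n$ can be coupled with a product law $Q^n$ so that the expected number of differing coordinates is at most $\sqrt{n\,\KL(\mu\|Q^n)/2}$ \cite{Marton}.

\item[(F3)] Let $H$ be an integrable random function on $\{\pm1\}^N$. Let $\mathcal T(H)$ be the maximum of $\E H(s)$ over all couplings of $H$ with a uniform $s$. By Kantorovich duality,
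\[
\mathcal T(H)=\inf_{v:\{\pm1\}^N\to\R}\Big\{2^{-N}\sum_sv(s)+\E\max_s\big(H(s)-v(s)\big)\Big\}.
\]

\item[(F4)] An $L$-Lipschitz function of a standard Gaussian vector has variance at most $L^2$. Two sets of standard Gaussian measure at least $t$ are at distance at most $2\sqrt{2\log(1/t)}$.

\item[(F5)] The expected maximum of $M$ centered sub-Gaussian variables with variance proxy $V$ is at most $\sqrt{2V\log M}$. A centered variable taking values in an interval of length $2b$ has variance proxy $b^2$.
\end{enumerate}

We also use two counting bounds. A uniform latent vector has overlap exactly $q$ with a fixed one with probability at most $e^{-N\Lambda(q)}$. A Hamming ball of radius $\delta N\le N/2$ has at most $e^{Nh(\delta)}$ points, where $h$ is the binary entropy in nats.

\section{Proof of main results}\label{app:proofs}

Lemmas~\ref{lem:cover} and~\ref{lem:reduce} reduce $P^*$ to a transport problem with independent couplings. We evaluate this problem in the three settings, and then prove Theorem~\ref{thm:lip}.

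\subsection{Reduction to independent couplings}

\begin{lem}\label{lem:cover}
Send the pixels of $X$ independently through a channel with $I<\infty$ and $\Xi(1)<\infty$ that satisfies \eqref{eq:cond}, and call the output $Y$. Then $\E\,\KL(p_{Y|\Phi}\|Q^n)=o(n)$.
\end{lem}

\begin{proof}
Put $L(s')=\prod_a\ell(Y_a|\phi_a(s'))$, and let $s$ be the true latent vector. The quantity to be bounded is $\E\log\big(2^{-N}\sum_{s'}L(s')\big)$. For fixed $s$ and $s'$ with overlap $q$, independence of the neurons gives the first of the following relations, and integrating over $Y$ given $\Phi$ gives the second:
\[
\E L(s')=(1+\Xi(q))^n,\qquad\E\frac{L(s')}{L(s)}\le1 .
\]
Let $S$ be the set of overlaps with $\alpha\Xi(q)\le\Lambda(q)$. By \eqref{eq:cond}, $\alpha I\le\Lambda(q)$ outside $S$. Define
\[
A=2^{-N}\sum_{s':\,q\in S}L(s'),\qquad A'=2^{-N}e^{nI}\sum_{s':\,q\notin S}\frac{L(s')}{L(s)} .
\]
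Each of the $N+1$ possible overlaps contributes at most $1$ to $\E[A+A']$. Furthermore,
\[
2^{-N}\sum_{s'}L(s')\le(A+A')\max\{1,e^{-nI}L(s)\}.
\]
By Jensen's inequality, the expected divergence is therefore at most $\log(N+1)+\E(\log L(s)-nI)_+$. After averaging over $\Phi$, the pairs $(X_a,Y_a)$ are i.i.d. So $\log L(s)$ is a sum of $n$ i.i.d.\ integrable terms with mean $I$, and the last expectation is $o(n)$.
\end{proof}

Let $\mathbf J=(J_1,\dots,J_n)$ be independent of $\Phi$. For fixed $\Phi$, define
\[
\Gamma_N=\frac1n\,\mathcal T\big(s\mapsto\ip{\mathbf J}{\Phi(s)}\big).
\]
Below, $\eta$ acts on vectors coordinatewise.

\begin{lem}\label{lem:reduce}
If $\sigma$ is subcritical, then $\E\|X^*-\eta(Y)\|^2=o(n)$ and $\E W_2^2(p_{X^*},p_{\mathbf J})=o(n)$. Moreover,
\[
D^*/n\simeq1-\tau,\qquad(P^*)^2/n\simeq1+\tau-2\Gamma_N .
\]
\end{lem}

\begin{proof}
Suppose \eqref{eq:cond} holds at $\sigma'<\sigma$. By data processing, the conclusion of Lemma~\ref{lem:cover} holds at every noise level $\sigma''\ge\sigma'$. At each such level,
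\begin{equation}\label{eq:MI}
I(X;Y|\Phi)=nI_{\sigma''}-\E\,\KL(p_{Y|\Phi}\|Q^n)=nI_{\sigma''}-o(n).
\end{equation}
By (F1), $\E D^*/2$ is at least the difference quotient of $I(X;Y|\Phi)$ between $\gamma=\sigma^{-2}$ and $\gamma+t$. Let $N\to\infty$ and then $t\downarrow0$. Using \eqref{eq:MI} and (F1) for the scalar channel, we get $\liminf\E D^*/n\ge1-\tau$. On the other hand,
\[
n(1-\tau)=\E\|X-\eta(Y)\|^2=\E D^*+\E\|X^*-\eta(Y)\|^2 .
\]
This proves the first claim.

Since $|\eta|\le B$, Lemma~\ref{lem:cover} and (F2) give $\E W_2^2(p_{\eta(Y)},p_{\mathbf J})=o(n)$. The second claim follows by the triangle inequality.

The law of large numbers over the neurons gives $\E[\|X\|^2|\Phi]/n\simeq1$. The second claim gives $\E[\|X^*\|^2|\Phi]/n\simeq\tau$. The difference of these quantities is $D^*/n$. Finally,
\[
W_2^2(p_X,p_{\mathbf J})=\E[\|X\|^2|\Phi]+n\tau-2n\Gamma_N ,
\]
and $|P^*-W_2(p_X,p_{\mathbf J})|\le W_2(p_{X^*},p_{\mathbf J})$. All the normalized quantities are bounded, so the last claim follows.
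\end{proof}

\subsection{Proof of Theorem~\ref{thm:parity}}

Write $su$ for the coordinatewise product of two latent vectors.

\begin{lem}\label{lem:gauge}
Suppose that $s\mapsto H(su)$ has the same law as $H$ for every $u\in\{\pm1\}^N$. Then a uniformly chosen maximizer of $H$ is uniform on $\{\pm1\}^N$, and $\mathcal T(H)=\E\max_sH(s)$.
\end{lem}

\begin{proof}
The law of the maximizer is invariant under multiplication by every $u$, so it is uniform. It therefore defines an admissible coupling. No coupling can exceed the pointwise maximum.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:parity}]
Let $\pi_a(u)=u_{i_{a,1}}\cdots u_{i_{a,k}}$, so that $\phi_a(su)=\pi_a(u)\phi_a(s)$. The map that multiplies pixel $a$ by $\pi_a(u)$ for each $a$ preserves the joint law of $(X,Y)$. It therefore preserves the law of $X^*$.

Lemma~\ref{lem:gauge} thus applies to $H(s)=\ip{X^*}{\Phi(s)}$. All fibers of $\Phi$ have the same size, so the estimator in (a) is $\Phi$ evaluated at a uniformly chosen maximizer of $H$. It has law $p_X$. Every estimator with law $p_X$ takes values in $\C$ and has MSE $2n-2\E\ip{X^*}{\hat X}$. This proves (a).

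For (b), the variables $J_a$ are independent and symmetric. Lemma~\ref{lem:gauge} gives
\[
n\Gamma_N=\E\Big[\max_s\ip{\mathbf J}{\Phi(s)}\,\Big|\,\Phi\Big].
\]
The signs $\epsilon_a$ can be absorbed into $J_a$, so $\E\Gamma_N=\mathcal E_N$. Replacing one neuron changes $n\Gamma_N$ by at most $2$. The Efron--Stein inequality then gives $\Gamma_N\simeq\mathcal E_N$. Apply Lemma~\ref{lem:reduce} and \eqref{eq:FMM}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:wide}}Constants denoted by $C$ depend only on $B$.

\emph{Step 1: the scalar channel.} Represent a sample of $Q$ as $y=x_0+\sigma g$, with $x_0\sim\nu$ and $g\sim\mathcal N(0,1)$. We have
\[
\ell(y|x)=\frac{\exp\big(xy/\sigma^2-x^2/(2\sigma^2)\big)}{\int\exp\big(x'y/\sigma^2-x'^2/(2\sigma^2)\big)\,d\nu(x')} .
\]
The law $\nu$ is bounded and centered. Taylor expansion therefore gives
\[
|\sigma(\ell(y|x)-1)-xg|\le C\sigma^{-1}e^{C|g|}\qquad(\sigma\ge1,\ |x|\le B).
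\]
Since $\eta(y)=\int x\,\ell(y|x)\,d\nu(x)$, it follows that $\sigma\eta(y)\to g$ in every $L^r$ with $r<\infty$. Hence, as $\sigma\to\infty$,
\begin{equation}\label{eq:scalar}
\sigma^2\tau\to1,\qquad\sigma^2\,\Xi(1)\to1,\qquad\E|J/\sqrt\tau|^3\to\E|g|^3 .
\end{equation}

\emph{Step 2: subcriticality.} Decompose $\ell(y|x)=1+\eta(y)x+r_y(x)$, where $r_y$ is orthogonal to $1$ and $x$ in $L^2(\nu)$. Then $\int\Var_\nu(r_y)\,dQ(y)=\Xi(1)-\tau$. Each $c_j$ is a nonnegative quadratic form, so for every $t>0$,
\[
\Xi(q)\le(1+t)\,\tau\,\xi(|q|)+(1+1/t)\,(\Xi(1)-\tau)\,q^2 .
\]
Choose $\beta<\beta'<\beta_0$, and $t$ with $(1+t)\beta'^2<\beta_0^2$. At noise variance $\alpha/\beta'^2$, the limits \eqref{eq:scalar} and the inequality $q^2\le2\Lambda(q)$ give
\[
\alpha\,\Xi(q)\le\left((1+t)\frac{\beta'^2}{\beta_0^2}+o_\alpha(1)\right)\Lambda(q)
\]
uniformly in $q$. So $\sigma$ is subcritical for all large $\alpha$.

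\emph{Step 3: comparison with the Gaussian model.} Fix $\Phi$ and put
\[
H(s)=\frac1{\sqrt\alpha}\sum_a\frac{J_a}{\sqrt\tau}\,\phi_a(s),\qquad\text{so that}\quad n\Gamma_N=\sqrt{\alpha\tau}\;\mathcal T(H).
\]
We compare $H$ with $H_\xi$ uniformly over the unknown dual potential $v$ in (F3). For $\lambda>0$, let
\[
F_v(H)=\lambda^{-1}\log\sum_se^{\lambda(H(s)-v(s))} .
\]
This differs from $\max_s(H-v)$ by at most $N\log2/\lambda$.

The variables $J_a/\sqrt\tau$ have mean $0$, variance $1$ and, for large $\alpha$, bounded third absolute moment. The third derivative of $F_v$ with respect to one of them is $\lambda^2\alpha^{-3/2}$ times the third cumulant of $\phi_a$ under a Gibbs measure. It is thus bounded by $C\lambda^2\alpha^{-3/2}$. Replacing these variables one at a time by standard Gaussians changes $\E F_v$ by at most $CN\lambda^2/\sqrt\alpha$.

The resulting Gaussian process has covariance $\alpha^{-1}\sum_a\phi_a(s)\phi_a(s')$. Define
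\[
\Delta=\max_{s,s'}\left|\frac1{\alpha N}\sum_a\phi_a(s)\phi_a(s')-\xi\Big(\frac{\ip s{s'}}N\Big)\right| .
\]
By (F5), $\E\Delta\le C/\sqrt\alpha+1/(\alpha N)$. Interpolate between this process and an independent copy of $H_\xi$, linearly in the covariance. Gaussian integration by parts shows that the derivative of $\E F_v$ is
\[
\frac\lambda2\,\E\big[K(s,s)-K(s,s')\big],
\]
where $K$ is the difference of the two covariances and $s,s'$ are independent samples from the Gibbs measure. This derivative is bounded in absolute value by $\lambda N\Delta$.

None of these bounds depends on $v$. By (F3),
\[
\frac1N|\mathcal T(H)-\mathcal T(H_\xi)|\le\frac{2\log2}\lambda+\frac{C\lambda^2}{\sqrt\alpha}+\lambda\Delta .
\]
The process $H_\xi$ satisfies the hypothesis of Lemma~\ref{lem:gauge}, so $\mathcal T(H_\xi)/N\to\Par(\xi)$. Taking $\lambda=\alpha^{1/6}$ yields
\[
\limsup_{N\to\infty}\E\left|\frac1N\mathcal T(H)-\Par(\xi)\right|\le C\alpha^{-1/6}.
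\]
By \eqref{eq:scalar}, $\alpha\tau\to\beta^2$. Hence $n\Gamma_N/N\to\beta\,\Par(\xi)$ in the iterated limit. Lemma~\ref{lem:reduce} gives the first two assertions. The third follows from $2D^*-D(0)=D^*-(P^*)^2$.\qed

\subsection{Proof of Theorem~\ref{thm:order}}

We first show that any fixed channel with $I<R$ satisfies \eqref{eq:cond} for all large $k$. Let $\nu_{\min}$ be the smallest probability of a point in the support of $\nu$. Then $\ell\le1/\nu_{\min}$, so $\Xi(1)\le1/\nu_{\min}$. Since $\alpha I<\log2$, there is $q_0<1$ with $\alpha I\le\Lambda(q)$ for $|q|\ge q_0$. For $|q|<q_0$ and large $k$,
\[
\alpha\,\Xi(q)\le\alpha q_0^{k-2}q^2/\nu_{\min}\le q^2/2\le\Lambda(q).
\]
By continuity of $I_\sigma$, this proves the assertion about subcriticality.

\emph{The case $I_\sigma<R$.} By Lemma~\ref{lem:reduce} and \eqref{eq:FMM}, it suffices to show that $\Gamma_N\to\Gamma(R)$ in the iterated limit.

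For the upper bound, fix $\Phi$ and any coupling of $\mathbf J$ with a uniform $s$. Let $A$ be an independent uniform pixel index, and put $c=\phi_A(s)$. The $J_a$ are i.i.d., so
\[
N\log2\ge I(\mathbf J;s)\ge\sum_aI(J_a;\phi_a(s))\ge nI(J_A;c).
\]
The value of the coupling per pixel is $\E[J_Ac]$. The law of $c$ depends only on $\Phi$, and converges in probability to $\nu$. Joint laws on $[-B,B]^2$ form a compact set, on which mutual information is lower semicontinuous. Therefore $\Gamma_N\le\Gamma(R)+o(1)$ in probability.

For the lower bound, fix $\varepsilon>0$. Mixing an optimal coupling in \eqref{eq:single} with the independent coupling gives one with $I(J;c)<R$ and $\E[Jc]\ge\Gamma(R)-\varepsilon$. Regard it as a channel from $c$ to $J$. Apply this channel to each pixel of $X$, and call the output $\tilde{\mathbf J}$. By the law of large numbers,
\[
\frac1n\E\big[\ip{\tilde{\mathbf J}}X\,\big|\,\Phi\big]\simeq\E[Jc].
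\]
For large $k$, Lemma~\ref{lem:cover} applies to this channel. By (F2), for each $\Phi$ we can couple $\tilde{\mathbf J}$ with $\mathbf J$ so that, on average over $\Phi$, they differ in $o(n)$ coordinates. Gluing gives a coupling of $\mathbf J$ with $s$, in which $s$ is uniform given $\Phi$. All coordinates are bounded, so $\Gamma_N\ge\Gamma(R)-\varepsilon-o(1)$ in probability. As $\Gamma_N$ is bounded, the two estimates give the required convergence in mean.

\emph{The case $I_\sigma>R$.} Let $\sigma_c>\sigma$ satisfy $I_{\sigma_c}=R$. For small $\varepsilon>0$, let $\sigma_1>\sigma_c$ satisfy $I_{\sigma_1}=R-\varepsilon$. For large $k$, \eqref{eq:MI} shows that the mutual information at level $\sigma_1$ is $n(R-\varepsilon)-o(n)$. At level $\sigma$ it is at most $N\log2=nR+o(n)$. By (F1),
\[
\limsup_{N\to\infty}\frac{\E D^*}n\le\frac{2\varepsilon}{\sigma^{-2}-\sigma_c^{-2}} .
\]
Since $D(P)\le2D^*$ and $\varepsilon$ is arbitrary, the theorem follows.\qed

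\subsection{Proof of Theorem~\ref{thm:lip}}

Define
\[
\rho(s,s')=\frac12\left(1-\frac{|\ip s{s'}|}N\right),\qquad\delta=\frac{\log k}k,\qquad\zeta=\sqrt{2h(10\delta)+2k^{-2}} .
\]
The function $\rho$ is the normalized Hamming distance modulo a global sign, so it satisfies the triangle inequality. A $\rho$-ball of radius $10\delta$ has at most $2e^{Nh(10\delta)}$ points. Note that $\zeta=O(k^{-1/2}\log k)$. We take $k$ large enough that $10\delta<1/2$ and $\zeta<1$.

Since $\alpha>1$, we can fix $\theta\in(0,1)$ with $\alpha\Lambda(1-\theta)>\log2$. Put $r=\sqrt\theta/5$.

\begin{lem}\label{lem:wiring}
For large $k$, with probability tending to one, all pairs $s,s'$ satisfy the following.
\begin{enumerate}
\item[(W1)] If $\|\Phi(s)-\Phi(s')\|\le7r\sqrt n$, then $\rho(s,s')<\delta$.
\item[(W2)] If $\delta\le\rho(s,s')\le10\delta$, then $\ip{\Phi(s)}{\Phi(s')}\le\zeta n$.
\end{enumerate}
\end{lem}

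\begin{proof}
The inner product $\ip{\Phi(s)}{\Phi(s')}=\sum_a\pi_a(u)$ depends only on $u=ss'$. If $\rho(s,s')\ge\delta$, its terms are i.i.d.\ signs with mean at most $(1-2\delta)^k\le k^{-2}$. Thus $\E e^{\lambda\pi_a(u)}\le(1+k^{-2})\cosh\lambda$ for $\lambda\ge0$. Chernoff's bound gives, for $0<t<1$,
\[
\Pr\Big[\sum_a\pi_a(u)\ge tn\Big]\le e^{-n(\Lambda(t)-k^{-2})} .
\]
Take $t=1-\theta$ and sum over at most $2^N$ values of $u$. For large $k$, with probability tending to one, $\rho\ge\delta$ implies $\|\Phi(s)-\Phi(s')\|^2\ge2\theta n>49r^2n$. This is (W1).

For (W2), take $t=\zeta$, so that $\Lambda(t)-k^{-2}\ge h(10\delta)$. Sum over at most $2e^{Nh(10\delta)}$ values of $u$, and use $\alpha>1$.
\end{proof}

The next lemma makes the argument of Section~4 precise. Its $o(1)$ terms depend only on $\alpha$, $k$ and the sequence of Lipschitz constants.

\begin{lem}\label{lem:gap}
Let $\Phi$ satisfy (W1) and (W2). Let $G:\R^n\to\R^n$ be $L$-Lipschitz with $L=o(\sqrt n)$, and suppose that $\E\,\dist(G(Z),\C)\le2r\sqrt n$. Let $c(z)$ be a measurable choice of a point of $\C$ nearest to $G(z)$. Let each $g_a(Z_a)$ be centered and take values in an interval of length $2$. Then
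\[
\E\sum_ag_a(Z_a)\,c_a(Z)\le\big(2\sqrt\zeta+o(1)\big)n .
\]
\end{lem}

\begin{proof}
Write $c(z)=\Phi(\hat s(z))$. Call $z$ \emph{good} if $\|G(z)-c(z)\|\le3r\sqrt n$. By (F4), $Z$ is good with probability $1-o(1)$. By (W1),
\begin{equation}\label{eq:step}
z,z'\text{ good and }\|z-z'\|\le r\sqrt n/L\quad\Longrightarrow\quad\rho(\hat s(z),\hat s(z'))<\delta .
\end{equation}
Let $Z'$ be an independent copy of $Z$. For $0\le m\le n$, put
\[
Z^m=(Z_1,\dots,Z_m,Z'_{m+1},\dots,Z'_n),\qquad f_m=\rho(\hat s(Z),\hat s(Z^m)),
\]
and let $\mu_m$ be a median of $f_m$.

\emph{Concentration.} Let $\mathcal G_m\subset\R^{2n}$ be the event that both $Z$ and $Z^m$ are good. By \eqref{eq:step}, the values of $f_m$ at two points of $\mathcal G_m$ within distance $r\sqrt n/L$ differ by at most $2\delta$. Hence the sets
\[
\mathcal G_m\cap\{f_m\le\mu_m\}\qquad\text{and}\qquad\mathcal G_m\cap\{f_m>\mu_m+2\delta\}
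\]
are at distance at least $r\sqrt n/L\to\infty$. The first has probability at least $1/2-o(1)$. By (F4), the second has probability $o(1)$. The same argument applies below the median. So $|f_m-\mu_m|\le2\delta$ with probability $1-o(1)$, uniformly in $m$.

\emph{Choice of $m$.} The vectors $Z^m$ and $Z^{m+1}$ differ in one coordinate. By \eqref{eq:step}, $|f_m-f_{m+1}|\le\delta$ with probability $1-o(1)$. For large $n$, it follows that $|\mu_m-\mu_{m+1}|\le5\delta$ for all $m$. Also $\mu_n=0$.

Let $m$ be the smallest index with $\mu_m\le8\delta$. Then $f_m\le10\delta$ with probability $1-o(1)$. If $m\ge1$, then $\mu_m>3\delta$, so $f_m\ge\delta$ with probability $1-o(1)$ as well.

\emph{The first $m$ pixels.} Suppose $m\ge1$. Given $Z_1,\dots,Z_m$, the vectors $c(Z)$ and $c(Z^m)$ are i.i.d. By (W2),
\[
\E\big\|\E[c(Z)|Z_1,\dots,Z_m]\big\|^2=\E\ip{c(Z)}{c(Z^m)}\le(\zeta+o(1))n .
\]
Each $g_a$ has variance at most $1$. Conditioning and the Cauchy--Schwarz inequality give
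\[
\E\sum_{a\le m}g_a(Z_a)c_a(Z)\le(\sqrt\zeta+o(1))n .
\]

\emph{The remaining pixels.} Let $\mathcal B$ be the $\rho$-ball of radius $10\delta$ around $\hat s(Z^m)$. It is independent of $Z_{m+1},\dots,Z_n$, and it contains $\hat s(Z)$ with probability $1-o(1)$. All the sums involved are bounded by $2n$. By (F5),
\begin{align*}
\E\sum_{a>m}g_a(Z_a)c_a(Z)&\le\E\max_{s\in\mathcal B}\sum_{a>m}g_a(Z_a)\phi_a(s)+o(n)\\
&\le\sqrt{2n\big(Nh(10\delta)+\log2\big)}+o(n)\le(\zeta+o(1))n .
\end{align*}
Adding the two estimates and using $\zeta\le\sqrt\zeta$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lip}]
Put $b=\sqrt{1+\tau}$, $p_0=r^2/b$ and $T=\tanh(Y/\sigma^2)$. By Theorem~\ref{thm:order}, $\sigma$ is subcritical for large $k$. By Lemmas~\ref{lem:reduce} and~\ref{lem:wiring}, with probability tending to one, $\Phi$ satisfies (W1), (W2) and
\begin{equation}\label{eq:goodPhi}
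\E\|X^*-T\|^2=o(n),\qquad D^*=(1-\tau)n+o(n).
\end{equation}
We fix such a $\Phi$. All expectations in this proof are conditional on it.

\emph{Lower bound.} Let $\hat X=F(Y,\omega)$ be admissible for $D_{L_N}(p\sqrt n)$, and let $c$ be a point of $\C$ nearest to $\hat X$. Since $p_X$ is supported on $\C$,
\begin{equation}\label{eq:near}
\E\|\hat X-c\|^2\le p^2n .
\end{equation}
Let $\chi$ equal $1$ on $[0,r]$ and $0$ on $[2r,\infty)$, and be linear in between. Put $w=\chi(\|\hat X-c\|/\sqrt n)$. We first show that
\begin{equation}\label{eq:nocorr}
\E\big[w\ip Tc\big]\le\left(\frac{2\sqrt\zeta}{1-\tau}+o(1)\right)n .
\end{equation}

By symmetry of the scalar channel, $\E[T_a|X]=\tau X_a$. Write $T=\tau X+g$. Given $X$, each $g_a$ is a centered function of $Z_a$ with values in an interval of length $2$.

Condition on $(X,\omega)$, and consider $G(z)=F(X+\sigma z,\omega)$. By (F4), $w$ differs by $o(1)$ in mean from the constant $\bar w=\chi\big(\E_Z\,\dist(G(Z),\C)/\sqrt n\big)$. If $\bar w>0$, Lemma~\ref{lem:gap} applies. The errors are uniform in $(X,\omega)$, so
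\[
\E[w\ip gc]\le(2\sqrt\zeta+o(1))n .
\]
The pair $(w,c)$ is a function of $(Y,\omega)$. Therefore, by \eqref{eq:goodPhi},
\[
\E[w\ip Xc]=\E[w\ip{X^*}c]=\E[w\ip Tc]+o(n).
\]
Substituting $T=\tau X+g$ gives $(1-\tau)\E[w\ip Tc]=\E[w\ip gc]+o(n)$. This proves \eqref{eq:nocorr}.

Now let $\kappa=b/p-1>0$, and put $U=\|\hat X-T\|^2+\kappa\|\hat X-c\|^2$. Minimizing over $\hat X$ with $c$ fixed shows that $U\ge\frac\kappa{1+\kappa}\|T-c\|^2$. If $w<1$, then also
\[
U\ge\kappa r^2n\ge\frac\kappa{1+\kappa}\,b^2n ,
\]
where the last step uses $p\le r^2/b$. Hence
\[
U\ge\frac\kappa{1+\kappa}\Big(w\big(\|T\|^2+n-2\ip Tc\big)+(1-w)b^2n\Big).
\]
The variables $T_a^2$ are i.i.d.\ with mean $\tau$, so $(\|T\|^2+n)/n\to b^2$ in mean. Taking expectations and using \eqref{eq:near} and \eqref{eq:nocorr},
\[
\frac1n\E\|\hat X-T\|^2\ge\frac\kappa{1+\kappa}b^2-\kappa p^2-\frac{4\sqrt\zeta}{1-\tau}-o(1)=(b-p)^2-\frac{4\sqrt\zeta}{1-\tau}-o(1).
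\]
By \eqref{eq:goodPhi} and the triangle inequality, the same bound holds with $X^*$ in place of $T$. Adding $D^*/n$ proves the lower bound, because $\sqrt\zeta=O(k^{-1/4}\sqrt{\log k})$.

\emph{Upper bound.} Let $X'$ be an independent sample from $p_X$. A pixel of $X'$ has mean zero unless its neuron has a repeated index. With probability tending to one there are $o(n)$ such neurons, and then $\E\|X'-T\|^2=(b^2+o(1))n$. Take
\[
\hat X=(1-t)X'+tT,\qquad t=\frac{p\sqrt n}{(\E\|X'-T\|^2)^{1/2}}=\frac pb+o(1).
\]
For large $n$, this estimator is $\sigma^{-2}$-Lipschitz in $Y$. Coupling it with $X'$ shows that its perception index is at most $p\sqrt n$. Finally, $\E\|\hat X-T\|^2=((b-p)^2+o(1))n$, and \eqref{eq:goodPhi} gives the stated MSE.
\end{proof}

\subsection{The Gelbrich distance}\label{app:gelbrich}

The Gelbrich distance between two laws is the $W_2$ distance between the Gaussians with the same means and covariances. It satisfies the triangle inequality and is at most the $W_2$ distance between the laws themselves.

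Let $\bar x$ and $M$ be the mean and the second-moment matrix of $X$ given $\Phi$, and let $q$ be the overlap of two independent latent vectors. By \eqref{eq:order} with $k\ge2$,
\[
\E\|\bar x\|^2\le n\,\E q^2=O(1),\qquad\E\|M-I\|_F^2\le n^2\,\E q^4+nB^4\,\E q^2=O(1).
\]
Let $\Sigma=M-\bar x\bar x^T$. The squared Gelbrich distance from $p_X$ to $\mathcal N(0,I)$ is
\[
\|\bar x\|^2+\|\Sigma^{1/2}-I\|_F^2\le\|\bar x\|^2+\|\Sigma-I\|_F^2 ,
\]
which is bounded in probability.

The vector $\mathbf J$ has mean $0$ and covariance $\tau I$. For subcritical $\sigma$, Lemma~\ref{lem:reduce} therefore shows that the Gelbrich distance from $p_{X^*}$ to $\mathcal N(0,\tau I)$ is $o(\sqrt n)$ in probability. The distance between $\mathcal N(0,I)$ and $\mathcal N(0,\tau I)$ is $(1-\sqrt\tau)\sqrt n$. Hence $G^*/\sqrt n\to1-\sqrt\tau$ in probability.

\end{document}
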